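# DEGENERACY IN CANDECOMP/PARAFAC FOR $p\times p\times 2$ ARRAYS OF RANK $p$: THE MAXIMAL NUMBER OF TRAPS IS $2^{\Theta(p^2)}$

Claude

*Autonomous unpublished manuscript*

A Candecomp/Parafac (CP) algorithm may become degenerate even when the data can be fitted perfectly. Paatero (2000) observed this for a $2\times2\times2$ array of rank 2, and Stegeman (2006) conjectured that the example generalizes to $p\times p\times 2$ arrays. We prove the conjecture and determine how many such traps one array can have. For every $p\ge2$, we construct an open set of real $p\times p\times2$ arrays of rank $p$ for which a sublevel set of the $p$-component CP objective has at least $\lfloor 2^{cp^2}\rfloor$ connected components that exclude the perfect fit. Here $c$ is a small positive constant. All local minimizers in these components are limits of $p$-factor degeneracies, and alternating least squares diverges when started there. The order $p^2$ of the exponent is optimal, also among rank-$p$ three-way arrays of arbitrary size. The lower bound is a worst-case result, and the arrays constructed are very ill-conditioned.

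Key words: Candecomp, Parafac, degenerate solutions, local minima, swamps, alternating least squares.

## Introduction

The Candecomp/Parafac (CP) model of Carroll & Chang (1970) and Harshman (1970) approximates a real $I\times J\times K$ array $\underline X$ by

$$\underline Y=\sum_{r=1}^R a_r\circ b_r\circ c_r,\qquad\text{with slices}\quad Y_k=AC_kB^T. \tag{1}$$

The vectors $a_r,b_r,c_r$ are the columns of real matrices $A,B,C$, and $C_k$ is diagonal with row $k$ of $C$ on its diagonal. The objective is the squared Frobenius norm $\|\underline X-\underline Y\|^2$. It is usually minimized by alternating least squares (ALS), which updates $A$, $B$, and $C$ in turn.

In a *degenerate* sequence of solutions, some terms in (1) grow without bound and nearly cancel. Kruskal, Harshman, & Lundy (1989) attributed this to the absence of an optimal solution. Stegeman (2006) developed that explanation for $p\times p\times2$ arrays of rank larger than $p$. General results were obtained by De Silva & Lim (2008) and by Krijnen, Dijkstra, & Stegeman (2008).

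Degeneracy has a second cause. In a study of the slow stretches of ALS known as swamps (Mitchell & Burdick, 1994), Paatero (2000) fitted two components to a $2\times2\times2$ array of rank 2. For a particular start, a region of rank-3 arrays lay between the algorithm and the data, and the algorithm degenerated at the edge of that region. In his Discussion, Stegeman (2006) conjectured that the same can happen for $p\times p\times 2$ arrays. We ask how many such traps a single array can have.

Let $\mathcal S_R$ be the closure of the set of arrays of rank at most $R$, of the same size as $\underline X$. A *basin at level* $\lambda$ is a connected component of

$$\{\underline Y\in\mathcal S_R:\ \|\underline X-\underline Y\|^2<\lambda\}. \tag{2}$$

Basins consist of arrays, so permuting or rescaling the columns of $A,B,C$ does not produce new ones. A basin is bounded and is closed in (2). Hence, the objective attains a minimum on it. For $p\times p\times2$ arrays and $R=p\geq 2$, we call a basin *degenerate* if the following hold.

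- (D1) The basin does not contain $\underline X$.
- (D2) For each $\underline Y$ in the basin, $Y_1$ is invertible and all eigenvalues of $Y_2Y_1^{-1}$ have geometric multiplicity 1.
- (D3) At each local minimizer of the objective in the basin, all eigenvalues of $Y_2Y_1^{-1}$ are equal.

When $\underline X$ has rank $p$, we also call a degenerate basin a *trap*. The next result justifies both terms.

**Proposition 1.** *Let $\mathcal B$ be a degenerate basin.*

(i) *The starting values $(A,B,C)$ whose fitted array lies in $\mathcal B$ form a nonempty open set. From each of them, ALS stays in $\mathcal B$, and the norm of the largest term in (1) after $n$ sweeps tends to infinity with $n$.*

(ii) *If a sequence of rank-$p$ arrays in $\mathcal B$ approaches the minimal objective value on $\mathcal B$, then the norms of all $p$ terms tend to infinity, and the terms become proportional in all three modes.*

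Two arrays are *equivalent* if one is obtained from the other by nonsingular linear transformations of the three modes. Our main result is the following lower bound, in which $c=10^{-8}$.

**Theorem 1.** *Let $p\ge2$ and $\beta>1$. Let $\underline T$ be a real $p\times p\times2$ array such that $T_1$ is invertible and $T_2T_1^{-1}$ has $p$ distinct eigenvalues. There exist an array equivalent to $\underline T$, an open neighborhood $\mathcal N$ of that array, and a level $\lambda>0$ such that, for $R=p$ and every $\underline X\in\mathcal N$:*

(i) *there are at least $\lfloor2^{cp^2}\rfloor$ degenerate basins at level $\lambda$;*

(ii) *if the eigenvalues of $T_2T_1^{-1}$ are real, then $\underline X$ has rank $p$ and an essentially unique decomposition, and every continuous path in $\mathcal S_p$ from one of these basins to $\underline X$ passes through an objective value larger than $\beta\lambda$.*

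This proves Stegeman's conjecture for every $p$, with an arbitrarily high barrier between the traps and the data. The count is optimal up to the constant in the exponent, and adding rows, columns, or slices cannot increase its order.

**Theorem 2.** *Let $\underline X$ be a real three-way array whose three matrix unfoldings have rank at most $R$. At every level, the $R$-component CP model has at most $8\cdot15^{3R^2}$ basins.*

Theorem 2 covers all arrays of rank $R$, and all $p\times p\times2$ arrays when $R=p\ge 2$. Thus the maximal number of traps is exponential in the number of *entries* of the array, although the perfect fit can be found from one eigendecomposition.

The closest earlier work is that of Paatero (2000) and Stegeman (2006). For related models with perfect fit, Arjevani & Vinograd (2023) construct families of critical points of symmetric decompositions, and Furman, Wäldchen, Bei, & Hodgkinson (2026) give a suboptimal local minimum of a Tucker model. Counts that are exponential in the dimension of one mode occur for rank-1 objectives (Ben Arous, Mei, Montanari, & Nica, 2019; Siu, 2026) and for the nearest stable nonnegative matrix (Guglielmi & Protasov, 2018). We know of no earlier lower bound for CP with a quadratic exponent. Basins that miss the optimum are analogous to the spurious valleys of Venturi, Bandeira, & Bruna (2019).

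The proof of Theorem 1 has three parts. We find a quadratic equation in one $n\times n$ matrix with at least $2^{n^2/6}$ isolated real solutions. We then encode its $n^2$ scalar equations by a norm bound and only 40 coefficients of one determinant of order $30n$. Finally, we build a trap of Paatero's kind that enforces both the norm bound and these coefficients. Each part increases the order of the matrices by a constant factor only, which preserves the quadratic exponent.

First, we recall the rank criterion and describe the mechanism for $p=2$.

## Eigenvalues and the Rank of $p\times p\times2$ Arrays

**Lemma 1.** *Let $\underline Y$ be a real $p\times p\times2$ array with $Y_1$ invertible.*

(i) *The rank of $\underline Y$ is $p$ if and only if $Y_2Y_1^{-1}$ is diagonalizable over the reals. If the eigenvalues are real and distinct, the decomposition is essentially unique.*

(ii) *The array $\underline Y$ lies in $\mathcal S_p$ if and only if all eigenvalues of $Y_2Y_1^{-1}$ are real.*

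Statement (i) goes back to Ja' Ja' (1979) and Ten Berge (1991); see Stegeman (2006, Lemma 1 and the discussion following it). Statement (ii) follows because the matrices with real spectrum form a closed set, in which those with distinct eigenvalues are dense.

If (1) holds with $R=p$ and $Y_1$ invertible, then $A$, $B$, and $C_1$ are nonsingular, and

$$Y_2Y_1^{-1}=A\,C_2C_1^{-1}A^{-1},\qquad (Y_1^{-1}Y_2)^T=B\,C_2C_1^{-1}B^{-1}. \tag{3}$$

## Paatero's Example Revisited

Paatero's phenomenon can be seen on the line of arrays with slices

$$Y_1=\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad Y_2=\begin{bmatrix}-3\tau&2\tau\\1&0\end{bmatrix}. \tag{4}$$

The characteristic polynomial of $Y_2$ has discriminant $9\tau^2+8\tau$. At $\tau=-1$ the eigenvalues are 1 and 2, and we take this rank-2 array as the data. For $-8/9<\tau<0$ the eigenvalues are complex. At $\tau=0$ the second slice is a Jordan block. An algorithm that is confined to the line and descends continuously from $\tau>0$ cannot pass $\tau=0$.

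Below, we scale the three modes so that leaving such a line is expensive. The pull toward the data then forces all $p$ eigenvalues of the fitted array to coincide. This imposes equations on the characteristic polynomial, and the remaining entries of the array must satisfy them at minimal cost. We will arrange that this can be done in many separate ways.

## Degenerate Basins for $p\times p\times2$ Arrays

Let $s\ge2$, let $G(z)=\sum_{k=1}^sG_kz^k$ be a real $m\times m$ matrix polynomial, and let $\varphi(z)$ be a real polynomial. We call $G$ *admissible* if $G_1=G_2=0$ and some $G_k$ is nonsingular. Define the compact set

$$\mathcal V=\{\Delta\in\mathbb R^{m\times m}:\ \|\Delta\|^2\le m,\quad \det(I-G(z)\Delta)\equiv\varphi(z)\pmod{z^{s+1}}\}. \tag{5}$$

We also allow $m=0$, with $\varphi=1$. In that case $G$ counts as admissible and $\mathcal V$ is a single point. We need two lemmas, whose proofs follow the proof of Theorem 1.

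**Lemma 2.** *Let $n\ge1$, $m=30n$, and $s=40$. There exist an admissible $G$ and a polynomial $\varphi$ such that $\mathcal V$ is a disjoint union of finitely many, and at least $2^{n(n+1)/6}$, nonempty compact sets.*

**Lemma 3.** *Suppose $G$ is admissible and $\mathcal V$ is a disjoint union of nonempty compact sets $\mathcal V_1,\dots,\mathcal V_\nu$, with $\nu\ge1$. For every $p\ge s(m+1)$, Theorem 1 holds with $\nu$ in place of $\lfloor2^{cp^2}\rfloor$.*

*Proof of Theorem 1.* If $p<10^4$, then $\lfloor2^{cp^2}\rfloor=1$, and we apply Lemma 3 with $m=0$ and $s=2$. If $p\ge10^4$, put $n=\lfloor(p-40)/1200\rfloor$. Then $p\ge40(30n+1)$ and $n\ge p/1400$. Hence, $n(n+1)/6\ge cp^2$, and Lemmas 2 and 3 give the result. □

### *Proof of Lemma 2*

**Step 1. A matrix equation with many solutions.** We show that there are a positive diagonal $n\times n$ matrix $D$ and a real matrix $W$ such that

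$$U^2+DUD=W \tag{6}$$

has at least $2^{n(n+1)/6}$ isolated real solutions. The quadratic weights used here are the device by which Strassen (1987) degenerated matrix multiplication into independent products.

Index rows and columns by $0,\dots,\ell$, where $\ell=n-1$, and let $\mathcal I=\{(i,j):i+j\le\ell\}$. First let $U$ vanish outside $\mathcal I$. For $q>0$ and $(i,j)\in\mathcal I$, put

$$u_{ij}=q^{\,j^2+2ij-2\ell j}\,x_{ij},\qquad w_{ij}=q^{\,j^2-2\ell j-(i+j-\ell)^2},$$

and put $x_{ij}=w_{ij}=0$ outside $\mathcal I$. The equations $(U^2)_{ij}=w_{ij}$ for $(i,j)\in\mathcal I$ become

$$\sum_k q^{(i+j+k-\ell)^2}x_{ik}x_{kj}=1. \tag{7}$$

At $q=0$ they read $x_{ik}x_{kj}=1$ with $k=\ell-i-j$. This system splits according to the orbits of the triples $(i,k,j)$ with sum $\ell$ under cyclic rotation. An orbit of size three gives

$$x_{ik}x_{kj}=x_{kj}x_{ji}=x_{ji}x_{ik}=1,$$

and an orbit of size one gives $x_{ii}^2=1$. Each subsystem has the two solutions in which its variables are all $1$ or all $-1$, and its Jacobian determinant there is $\pm2$.

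There are $n(n+1)/2$ triples, and so at least $n(n+1)/6$ orbits. By the implicit function theorem, (7) has at least $2^{n(n+1)/6}$ solutions with nonsingular Jacobian for small $q>0$. Fix such a $q$.

Now let all entries of $U$ vary, and take $D_{ii}=\delta^{\,\ell-2i+1/2}$ with $\delta>0$. Then

$$(DUD)_{ij}=\delta^{\,2(\ell-i-j)+1}u_{ij}.$$

The exponent is a positive integer on $\mathcal I$ and a negative integer elsewhere. Divide each equation of (6) outside $\mathcal I$ by its power of $\delta$. The resulting system is polynomial in $\delta$. At $\delta=0$ it reads $(U^2)_{ij}=w_{ij}$ on $\mathcal I$ and $u_{ij}=0$ elsewhere. At the solutions just found, its Jacobian is block triangular and nonsingular. They therefore persist as isolated solutions of (6) for small $\delta>0$.

Denote these solutions by $U_1,\dots,U_\nu$, and put $V_j=U_jD-D^{-1}W$. Equation (6) is preserved when $(U,D,W)$ is replaced by $(\alpha U,\alpha^{1/2}D,\alpha^2W)$ with $\alpha>0$. Hence, we may assume that $D$ and all $U_j$ and $V_j$ have norm less than $1/2$.

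**Step 2. Linear equations for a symmetric involution.** For a symmetric matrix $S$ of order $6n$, with $n\times n$ blocks $S_{ab}$, define

$$\begin{aligned}\psi(S)={}&\|S_{12}\|^2+\|S_{16}\|^2+\|S_{52}\|^2+\|S_{14}-D\|^2\\&+\|S_{13}-S_{32}\|^2+\|S_{42}-S_{13}D+D^{-1}W\|^2.\end{aligned} \tag{8}$$

If $\psi(S)=0$, then block $(1,2)$ of $S^2$ equals $S_{13}^2+DS_{13}D-W$. Thus $\psi(S)=0$ and $S^2=I$ imply that $S_{13}$ solves (6).

Conversely, put

$$\Omega_j=\begin{bmatrix}U_j&D&(I-U_jU_j^T-D^2)^{1/2}&0\\U_j^T&V_j^T&0&(I-U_j^TU_j-V_j^TV_j)^{1/2}\end{bmatrix},\qquad S^{(j)}=\begin{bmatrix}0&\Omega_j\\\Omega_j^T&I-\Omega_j^T\Omega_j\end{bmatrix}.$$

Since $U_j^2+DV_j=0$, the rows of $\Omega_j$ are orthonormal. It follows that

$$(S^{(j)})^2=I,\qquad\operatorname{tr}S^{(j)}=2n,\qquad\psi(S^{(j)})=0,\qquad S^{(j)}_{13}=U_j. \tag{9}$$

Expanding (8) gives ten quadratic terms: one from each of the first four squares and three from each of the last two. Since $S$ is symmetric, each has the form $\operatorname{tr}(F'SF''S)$ with constant matrices $F',F''$. We label them by the ten pairs $1\le a<b\le5$ and write

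$$\psi(S)=\sum_{a<b}\operatorname{tr}(F_{ab}SF_{ba}S)+\operatorname{tr}(H_0S)+\psi(0).$$

Let $F$ be the matrix of order $m=30n$ with off-diagonal blocks $F_{ab}$ and zero diagonal blocks. Let $H=\operatorname{diag}(H_0,0,0,0,0)$. For $\Delta=I_5\otimes S$ we then have

$$\tfrac12\operatorname{tr}\big((F\Delta)^2\big)+\operatorname{tr}(H\Delta)=\psi(S)-\psi(0). \tag{10}$$

**Step 3. One determinant.** Let $\Gamma_1=\operatorname{diag}(1,\dots,5)\otimes I_{6n}$ and $\Gamma_2=\mathbf 1\mathbf 1^T\otimes I_{6n}$, where $\mathbf 1$ is the vector of five ones. Define the admissible polynomial

$$G(z)=z^{10}I+z^{16}\Gamma_1+z^{17}\Gamma_2+z^{19}F+z^{38}H.$$

As formal power series,

$$-\log\det(I-G(z)\Delta)=\sum_{i\ge1}\frac1i\operatorname{tr}\big((G(z)\Delta)^i\big)=:\sum_{k\ge1}\pi_k(\Delta)z^k.$$

Prescribing the determinant modulo $z^{41}$ is the same as prescribing $\pi_1,\dots,\pi_{40}$. Listing the sums of the exponents $10,16,17,19,38$ gives

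$$\begin{gathered}\pi_{20}=\tfrac12\operatorname{tr}\Delta^2,\qquad\pi_{40}=\tfrac14\operatorname{tr}\Delta^4,\qquad\pi_{32}=\tfrac12\operatorname{tr}\big((\Gamma_1\Delta)^2\big),\\ \pi_{34}=\tfrac12\operatorname{tr}\big((\Gamma_2\Delta)^2\big),\qquad\pi_{38}=\tfrac12\operatorname{tr}\big((F\Delta)^2\big)+\operatorname{tr}(H\Delta).\end{gathered} \tag{11}$$

Every $\pi_k$ with $k\le40$ and $k\ne38$ is a linear combination of traces

$$\operatorname{tr}\Delta^i,\qquad\operatorname{tr}(\Gamma\Delta^i),\qquad\operatorname{tr}(\Gamma_a\Delta\Gamma\Delta),$$

where $\Gamma\in\{\Gamma_1,\Gamma_2,F\}$ and $a\in\{1,2\}$.

Put $\Delta_j=I_5\otimes S^{(j)}$. This is an involution that commutes with $\Gamma_1$ and $\Gamma_2$. At $\Delta_j$, the traces above reduce to constants or to $\operatorname{tr}\Delta_j$, $\operatorname{tr}(\Gamma_a\Delta_j)$, and $\operatorname{tr}(F\Delta_j)$. The first two are fixed multiples of $\operatorname{tr}S^{(j)}=2n$, and the last is zero. Also, $\pi_{38}(\Delta_j)=-\psi(0)$ by (10). Hence, $\det(I-G(z)\Delta_j)$ modulo $z^{41}$ does not depend on $j$. We take it as $\varphi$, so that all $\Delta_j$ lie in $\mathcal V$.

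Now let $\Delta$ be any element of $\mathcal V$. We use the coefficients (11) in turn.

- From $\pi_{20}$ we get $\operatorname{tr}\Delta^2=m$. Thus $\|\Delta-\Delta^T\|^2=2\|\Delta\|^2-2m\le0$, and $\Delta$ is symmetric.
- From $\pi_{40}$ we get $\|\Delta^2-I\|^2=\operatorname{tr}\Delta^4-2\operatorname{tr}\Delta^2+m=0$.
- From $\pi_{32}$ and $\pi_{34}$ we get $\|\Gamma_a\Delta-\Delta\Gamma_a\|^2=2\operatorname{tr}\Gamma_a^2-2\operatorname{tr}((\Gamma_a\Delta)^2)=0$. Commuting with $\Gamma_1$ makes $\Delta$ block diagonal, and commuting with $\Gamma_2$ makes its blocks equal. Thus $\Delta=I_5\otimes S$.
- From $\pi_{38}$ we get $\psi(S)=0$.

Therefore, $\Delta\mapsto S_{13}$ maps $\mathcal V$ continuously into the solution set of (6). Each $U_j$ is isolated in that set, so its preimage is open and closed in $\mathcal V$. It is nonempty by (9). We take these preimages as $\mathcal V_1,\dots,\mathcal V_\nu$, and add any remaining points of $\mathcal V$ to $\mathcal V_1$. □

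### *Proof of Lemma 3*

Put $d=p-s\ge sm$. Matrix blocks of order zero are to be omitted. We write $e_i$ for a unit vector of the appropriate length, and $J_k$ for the $k\times k$ matrix with ones directly below the diagonal and zeros elsewhere.

**Step 1. Matrices whose eigenvalues are controlled by one row.** Let $t\ge1$. Let $\Psi$ be the $m\times d$ matrix with rows $e_s^T,e_{2s}^T,\dots,e_{ms}^T$. Let $\Phi$ be the $d\times m$ matrix whose row $is-k+1$ is $t^{1-k}$ times row $i$ of $G_k$, for $1\le i\le m$ and $1\le k\le s$. Its remaining rows are zero. Then

$$\Psi(tJ_d)^{k-1}\Phi=G_k,\qquad k=1,\dots,s.$$

By admissibility, $\Psi\Phi=0$ and $\Phi$ has full column rank. Define

$$N(\Delta)=tJ_d+\Phi\Delta\Psi,\qquad\chi_\Delta(z)=\det(I-zN(\Delta)).$$

We have

$$\chi_\Delta(z)=\det\big(I-z\Psi(I-ztJ_d)^{-1}\Phi\Delta\big)\equiv\det(I-G(z)\Delta)\pmod{z^{s+1}}. \tag{12}$$

In particular, $\chi_\Delta\equiv1\pmod{z^3}$, so $\operatorname{tr}N(\Delta)=\operatorname{tr}(N(\Delta)^2)=0$ for all $\Delta$.

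As $t\to\infty$, the matrix $t^{-1}N(\Delta)$ tends to $J_d$, uniformly for $\|\Delta\|^2\le m+1$. We fix $t$ so large that, for all these $\Delta$, the vectors $N(\Delta)^ke_1$, $0\le k<d$, form a basis of $\mathbb R^d$.

For $x\in\mathbb R^s$ and $y\in\mathbb R^d$, define the $p\times p$ matrix

$$M(\Delta,x,y)=\begin{bmatrix}N(\Delta)&e_1e_s^T\\e_1y^T&J_s+e_1x^T\end{bmatrix}.$$

Its row $d+1$ is $(y^T,x^T)$. Taking a Schur complement gives

$$\det(I-zM(\Delta,x,y))=\chi_\Delta(z)\Big(1-\sum_{k=1}^sx_kz^k\Big)-z^{s+1}y^T\operatorname{adj}(I-zN(\Delta))e_1. \tag{13}$$

For $\|\Delta\|^2\le m+1$, this is an affine bijection from the pairs $(y,x)$ onto the real polynomials of degree at most $p$ with constant term 1. Indeed, the coefficients of $z,\dots,z^s$ determine $x$. The last term is injective in $y$, since $y^T(I-zN)^{-1}e_1=\sum_kz^ky^TN^ke_1$. Surjectivity follows by counting dimensions. This is the classical pole assignment argument (see Wonham, 1967). We denote the linear part of the bijection by $\mathcal A_\Delta$.

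**Step 2. The data array.** Write

$$g(z)=\det(I-zT_2T_1^{-1})=1-g_1z+g_2z^2-\cdots.$$

After adding a large multiple of $T_1$ to $T_2$, we may assume $g_2>0$. Choose $x^\circ,y^\circ$ such that $\det(I-zM(0,x^\circ,y^\circ))=g(z)$. Since the eigenvalues are distinct, $M(0,x^\circ,y^\circ)$ is similar to $T_2T_1^{-1}$.

Define $x^*$ by $\varphi(z)(1-\sum_kx_k^*z^k)\equiv1\pmod{z^{s+1}}$, and put $u=x^*-x^\circ$. Since $\chi_0=1$ and $\varphi\equiv1\pmod{z^3}$, we have

$$x_1^*=x_2^*=0,\qquad u_1=-g_1,\qquad u_2=g_2. \tag{14}$$

Hence, $u,e_3,\dots,e_s,e_1$ form a basis of $\mathbb R^s$.

Let $\varepsilon>0$ be small and put $\theta=\exp(-1/\varepsilon)$. We define nonsingular $p\times p$ matrices $L$ and $K=\operatorname{diag}(K',K'')$ as follows.

- The first $m$ columns of $L$ are those of $\Phi$, extended by $s$ zeros. Column $m+1$ is $\varepsilon^{-12}e_{d+1}$. The other columns are $\theta$ times fixed vectors that complete a basis.
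- The first $m$ rows of the $d\times d$ matrix $K'$ are those of $\Psi$. Its other rows are $\varepsilon^{11}$ times the remaining unit rows.
- The $s\times s$ matrix $K''$ has rows $\varepsilon^{14}u^T,\ \varepsilon^{14}e_3^T,\dots,\varepsilon^{14}e_s^T,\ \theta e_1^T$.

To each array $\underline Y$ we associate the matrices

$$P=\theta LY_1K,\qquad Q=LY_2K.$$

If $P$ is invertible, then $P^{-1}Q$ is similar to $\theta^{-1}Y_2Y_1^{-1}$.

Let $\underline X^\circ$ be the array with $P=I$ and $Q=M(0,x^\circ,y^\circ)$. It is equivalent to $\underline T$. Let $\underline Y^*$ be obtained from it by adding $\varepsilon^{-2}$ to entry $(m+1,d+1)$ of the second slice. Then $\underline Y^*$ has $P=I$ and $Q=M(0,x^*,y^\circ)$. The line through these two arrays takes the role of (4).

Write a general array as $\underline Y=\underline Y^*+\underline Z$. Let $\Delta$ be the leading $m\times m$ block of $Z_2$, let $\xi$ be entry $(m+1,d+1)$ of $Z_2$, and put $\tau=\varepsilon^2\xi$. Then

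$$\|\underline X^\circ-\underline Y\|^2=\varepsilon^{-4}+2\varepsilon^{-2}\xi+\|\underline Z\|^2. \tag{15}$$

**Step 3. The spread of the eigenvalues.** Suppose $\|\underline Z\|\le r$, where $1\le r\le\varepsilon^{-3}$. The constants in all $O(\cdot)$ terms below are independent of $\varepsilon$, $r$, and $\underline Z$. A term is called *negligible* if it is $O(\varepsilon^k)$ for every $k$. By the definitions of $L$ and $K$, the difference $P-I$ is negligible, and

$$Q=M(\Delta,x,y)+\begin{bmatrix}E_1&\Phi E_2\\0&0\end{bmatrix}+\text{negligible terms}, \tag{16}$$

where

$$\begin{gathered}E_1=O(\varepsilon^{11}r),\qquad E_2=O(\varepsilon^{14}r),\qquad x=x^*+\tau u+\sum_{k=3}^sO(\varepsilon^2r)\,e_k,\\ y=y^\circ+\Psi^Ty'+y'',\qquad y'=O(\varepsilon^{-12}r),\qquad y''=O(\varepsilon^{-1}r).\end{gathered} \tag{17}$$

Since $\Psi\Phi=0$, we have $y^T\Phi=O(\varepsilon^{-1}r)$. Also, $e_s^Te_1=0$. Hence, up to negligible terms,

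$$\begin{aligned}\operatorname{tr}Q&=x_1+\operatorname{tr}E_1=x_1+O(\varepsilon^{11}r),\\ \operatorname{tr}Q^2&=\operatorname{tr}\big((N(\Delta)+E_1)^2\big)+2y^T\Phi E_2e_1+x_1^2+2x_2\\&=x_1^2+2x_2+O(\varepsilon^{11}r^2).\end{aligned}$$

By (14), $x_1=-g_1\tau$ and $x_2=g_2\tau$. Define

$$v=\operatorname{tr}\big((P^{-1}Q)^2\big)-\frac1p\big(\operatorname{tr}P^{-1}Q\big)^2.$$

We obtain

$$v=2g_2\tau+\Big(1-\frac1p\Big)g_1^2\tau^2+O(\varepsilon^5)\qquad\text{for }\|\underline Z\|\le\varepsilon^{-3}. \tag{18}$$

If $\underline Y\in\mathcal S_p$, then the eigenvalues $\kappa_1,\dots,\kappa_p$ of $P^{-1}Q$ are real by Lemma 1. With $\bar\kappa$ their mean, we then have $v=\sum_i(\kappa_i-\bar\kappa)^2\ge0$.

**Step 4. There are at least $\nu$ basins.** Choose disjoint open sets $\mathcal O_j\supset\mathcal V_j$. By compactness, there is an $\eta\in(0,1/2)$ with the following property. If $\|\Delta\|^2\le m+2\eta$, and the coefficients of $\det(I-G(z)\Delta)$ up to degree $s$ are within $\eta$ of those of $\varphi$, then $\Delta\in\bigcup_j\mathcal O_j$. Put

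$$\lambda=\varepsilon^{-4}+m+\eta.$$

Let $\mathcal N$ be an open ball around $\underline X^\circ$ of radius at most 1. We take it so small that replacing $\underline X^\circ$ by any $\underline X\in\mathcal N$ changes (15) by less than $\eta/2$ whenever $\|\underline Z\|^2\le m+1$. The estimates below are uniform in $\underline X\in\mathcal N$.

Let $\mathcal W$ be the part of the sublevel set (2) on which $\|\underline Z\|^2\le m+1$, and let $\underline Y\in\mathcal W$. Now (17) holds with $r=O(1)$, and $\tau=O(\varepsilon^2)$. From (18) we get

$$0\le\tau\big(2g_2+O(\varepsilon^2)\big)+O(\varepsilon^5).$$

Thus $\tau\ge-O(\varepsilon^5)$, that is, $\xi\ge-O(\varepsilon^3)$. By (15),

$$\|\underline Z\|^2\le m+\tfrac32\eta+O(\varepsilon)\le m+2\eta<m+1. \tag{19}$$

Therefore, $\mathcal W$ is both open and closed in (2).

Next, $v=O(\varepsilon^2)$ and $\bar\kappa=O(\varepsilon^2)$. Since the $\kappa_i$ are real, they are all $O(\varepsilon)$. Hence, coefficientwise,

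$$f(z):=\frac{\det(P-zQ)}{\det P}=\prod_{i=1}^p(1-\kappa_iz)=1+O(\varepsilon). \tag{20}$$

We compute $f$ a second time from (16). All entries of $Q$ are bounded, except those in row $d+1$, which are $O(\varepsilon^{-12})$. The determinant is affine in that row. So deleting $E_2$ and the negligible terms changes $f$ by $O(\varepsilon^{14}\varepsilon^{-12})=O(\varepsilon^2)$. After this deletion, (13) applies with $N(\Delta)+E_1$ in place of $N(\Delta)$, and $y$ does not affect the coefficients up to degree $s$. Using (12), we find

$$f(z)\equiv\det(I-G(z)\Delta)\Big(1-\sum_kx_k^*z^k\Big)+O(\varepsilon^2)\pmod{z^{s+1}}.$$

Together with (20), this gives $\det(I-G(z)\Delta)\equiv\varphi(z)+O(\varepsilon)\pmod{z^{s+1}}$. By (19) and the choice of $\eta$, the matrix $\Delta$ lies in some $\mathcal O_j$. The sets

$$\mathcal W_j=\{\underline Y\in\mathcal W:\Delta\in\mathcal O_j\}$$

are therefore disjoint, and each is open and closed in (2).

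It remains to show that they are nonempty. Take $\Delta_j\in\mathcal V_j$. By (12) and (13), there is a vector $y^{(j)}$, independent of $\varepsilon$, for which $M(\Delta_j,x^*,y^{(j)})$ is nilpotent. The array with $P=I$ and $Q=M(\Delta_j,x^*,y^{(j)})$ lies in $\mathcal S_p$. Its $Z_1$ is zero. Its $Z_2$ consists of the block $\Delta_j$ and of entries $O(\varepsilon)$ in the first $d$ positions of row $m+1$. Thus $\xi=0$, and the objective value is at most

$$\varepsilon^{-4}+m+O(\varepsilon^2)+\eta/2<\lambda.$$

Hence, each $\mathcal W_j$ contains at least one basin.

**Step 5. These basins are degenerate.** Property (D1) holds because $\|\underline X-\underline Y^*\|\ge\varepsilon^{-2}-1$.

Fix $\underline Y\in\mathcal W$, and regard $f$ as an affine function of row $d+1$ of $Q$. Its linear part $\mathcal A$ depends only on $P$ and the other rows of $Q$. By (16), we have $\mathcal A=\mathcal A_\Delta+O(\varepsilon^{11})$. Since $\Delta$ ranges over a compact set, $\mathcal A$ is invertible for small $\varepsilon$. So each real spectrum is produced by exactly one choice of this row.

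If an eigenvalue $\kappa$ had geometric multiplicity at least 2, then $\kappa P-Q$ would have rank at most $p-2$. It would remain singular for every choice of row $d+1$, which is impossible. This proves (D2).

For (D3), suppose $v>0$. We show that contracting the eigenvalues improves the fit. For a real number $\mu$, to be chosen below, let $\underline Y(h)$ be obtained by changing row $d+1$ of $Q$ so that the eigenvalues become

$$\bar\kappa+(1-h)(\kappa_i-\bar\kappa)+h\mu,\qquad i=1,\dots,p.$$

This is a smooth path in $\mathcal S_p$ with $\underline Y(0)=\underline Y$. A dot denotes the derivative at $h=0$. We have $\dot f=f_0+\mu f_1$, where $f_0$ comes from the contraction and $f_1=-pz+O(\varepsilon)$ comes from the shift.

To estimate $f_0$, let $\sigma_k$ be the $k$th elementary symmetric function of the numbers $\kappa_i-\bar\kappa$. Then $\sigma_1=0$, $\sigma_2=-v/2$, and $\sigma_k=O(v^{k/2})$. Expanding the product in (20) gives

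$$f_0(z)=-\sum_{k=2}^pk\,\sigma_k(-z)^k(1-\bar\kappa z)^{p-k}.$$

Hence, $f_0=O(v)$, and its coefficient of $z^2$ equals $v$.

We choose $\mu$ so that the derivative of the row has no component along the last row of $K$. This means solving

$$\mathcal A\Big(\dot y,\ \dot\tau u+\sum_{k=3}^s\omega_ke_k\Big)-\mu f_1=f_0, \tag{21}$$

which is a system of $p$ linear equations in the $p$ unknowns $\dot y,\dot\tau,\omega_3,\dots,\omega_s,\mu$.

Replacing $\mathcal A$ by $\mathcal A_\Delta$ and $f_1$ by $-pz$ changes the matrix of this system by $O(\varepsilon)$. After the replacement, the coefficients of $z$ and $z^2$ on the left side are

$$g_1\dot\tau+p\mu\qquad\text{and}\qquad-g_2\dot\tau.$$

If that left side vanishes, then $\dot\tau=\mu=0$, and the other unknowns vanish because $\mathcal A_\Delta$ is injective. By compactness in $\Delta$, the matrix of (21) has a uniformly bounded inverse for small $\varepsilon$. All unknowns are therefore $O(v)$, and the coefficient of $z^2$ gives

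$$\dot\tau=-v/g_2+O(\varepsilon v). \tag{22}$$

Along the path, only row $m+1$ of $Z_2$ changes. The first $d$ entries of its derivative are $O(\varepsilon v)$, and the last $s$ entries are $\varepsilon^{-2}(\dot\tau,\omega_3,\dots,\omega_s,0)$. Using (15), (22), and $\|\underline X-\underline X^\circ\|\le1$, we obtain

$$\frac{d}{dh}\|\underline X-\underline Y(h)\|^2\Big|_{h=0}=2\varepsilon^{-4}\dot\tau+O(\varepsilon^{-2}v)=-\frac{2v}{g_2\varepsilon^4}\big(1+O(\varepsilon)\big)<0.$$

Thus every local minimizer in $\mathcal W$ has $v=0$. This proves (D3), and hence statement (i).

**Step 6. The barrier.** Suppose the eigenvalues of $T_2T_1^{-1}$ are real. After shrinking $\mathcal N$, the matrix $X_2X_1^{-1}$ has real distinct eigenvalues for every $\underline X\in\mathcal N$. Lemma 1 gives the claims on rank and uniqueness.

Since $g_2>0$, the quadratic polynomial in (18) is negative at some fixed $\tau_1\in(-1,0)$. For small $\varepsilon$, no array in $\mathcal S_p$ has both $\tau=\tau_1$ and $\|\underline Z\|\le\varepsilon^{-3}$. A path in $\mathcal S_p$ from $\mathcal W$ to $\underline X$ starts at $\tau=O(\varepsilon^2)$ and ends at $\tau=-1+O(\varepsilon^2)$. It passes through $\tau=\tau_1$, where necessarily $\|\underline Z\|>\varepsilon^{-3}$. At that point,

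$$\|\underline X-\underline Y\|^2>(\varepsilon^{-3}-\varepsilon^{-2}-1)^2>\beta\lambda,$$

provided $\varepsilon$ is small enough. This proves (ii). □

## An Upper Bound on the Number of Basins

We use the following result of Milnor (1964, Theorem 2). If a subset of $\mathbb R^n$ is defined by polynomial equations of degree at most $k$, then the sum of its Betti numbers, and hence its number of connected components, is at most $k(2k-1)^{n-1}$.

*Proof of Theorem 2.* Let $\mathcal P$ be the set of $(A,B,C)$ with objective value less than $\lambda$. Let $\Pi$ be the orthogonal projection onto the span of the mode-1 vectors of $\underline X$. Replacing $A$ by $\Pi A+t(I-\Pi)A$, with $t$ decreasing from 1 to 0, does not increase the objective. The same holds in the other two modes. Hence, every component of $\mathcal P$ meets one fixed linear subspace of dimension at most $3R^2$.

The intersection of $\mathcal P$ with this subspace is the projection of the set defined by

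$$w^2\big(\lambda-\|\underline X-\underline Y(A,B,C)\|^2\big)=1.$$

This equation has degree at most 8 and at most $3R^2+1$ variables. Thus $\mathcal P$ has at most $8\cdot15^{3R^2}$ components. Their images under (1) are connected, and together they are dense in (2). The closures of these finitely many images within (2) are connected and cover (2). □

## Alternating Least Squares in a Degenerate Basin

*Proof of Proposition 1.* By Theorem 2, there are finitely many basins. Hence, $\mathcal B$ is open in $\mathcal S_p$, and its preimage under (1) is open and nonempty.

The objective is convex in each component matrix separately. During an ALS update, the segment from the old matrix to the new one therefore gives a path in (2). So ALS stays in $\mathcal B$. By (D2), the matrices $A$, $B$, and $C_1$ are nonsingular whenever the fitted array lies in $\mathcal B$. Each least squares update then has a unique solution, which depends continuously on the other two matrices and respects rescaling of their columns.

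Suppose all terms of (1) remain bounded along a subsequence of sweeps. Normalize the columns of $A$ and $B$, and pass to a limit $(A,B,C)$. Its fitted array $\underline Y$ lies in $\mathcal B$. The objective values of ALS converge, so by continuity one sweep from this limit does not decrease the objective. Since the updates are unique, the sweep changes nothing. Thus the gradient with respect to $(A,B,C)$ vanishes.

By (3) and (D2), the eigenvalues of $Y_2Y_1^{-1}$ are real and distinct. All nearby arrays therefore have a decomposition that depends smoothly on the array and equals $(A,B,C)$ at $\underline Y$. It follows that the gradient with respect to $\underline Y$ also vanishes. Then $\underline Y=\underline X$, contrary to (D1). This proves (i).

For (ii), it suffices to consider a subsequence that converges to a minimizer $\tilde{\underline Y}$ in $\mathcal B$. By (D2) and (D3), the matrix $\tilde Y_2\tilde Y_1^{-1}$ is similar to one Jordan block of order $p$.

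The first slice of the $r$th term in (1) is $\Pi_rY_1$, where $\Pi_r=Ae_re_r^TA^{-1}$. The matrix $\Pi_r$ is idempotent, has trace 1, and commutes with $Y_2Y_1^{-1}$. If the $r$th term had a bounded subsequence, we would obtain an idempotent of trace 1 that commutes with the Jordan block. This is impossible for $p\ge2$, since a matrix commuting with a Jordan block has only one eigenvalue. Hence, all $p$ terms diverge.

By (3), the directions of all $a_r$ tend to the unique eigendirection of $\tilde Y_2\tilde Y_1^{-1}$. The same argument applies to the $b_r$. Finally, all ratios $c_{2r}/c_{1r}$ tend to the unique eigenvalue. This proves (ii). □

## Discussion

We have shown that a real $p\times p\times2$ array with a unique perfect fit can have $2^{\Theta(p^2)}$ traps, and that no larger order is possible. The traps persist under small changes of the data. A direct sum of small examples, with a choice of trap in each block, supplies only $2^{O(p)}$ combinations. The quadratic exponent comes from equation (6), in which the independent choices belong to triples of matrix entries.

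The results extend in the following ways.

- *Larger arrays.* Extend $\underline X$ by zeros to size $I\times J\times K$, with $I,J\ge p$ and $K\ge2$. Restriction to the original entries is continuous, maps $\mathcal S_p$ into $\mathcal S_p$, and does not increase the objective. Distinct basins therefore remain distinct. For each such size, the maximal number of basins of a rank-$p$ array, with $R=p$, lies between $\lfloor2^{cp^2}\rfloor$ and $8\cdot15^{3p^2}$.
- *Weighted least squares.* Transforming the three modes amounts to using a weight matrix that is a Kronecker product of three positive definite matrices. Hence, every $\underline T$ in Theorem 1 has the stated number of degenerate basins under some such weighting.
- *Complex eigenvalues.* Theorem 1(i) also applies when $T_2T_1^{-1}$ has distinct eigenvalues that are not all real. For random arrays of this kind with $p\le5$, Stegeman (2006) found that nearly all starts gave the same solution. For large $p$, there are open sets of such arrays with $2^{\Theta(p^2)}$ degenerate basins.
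- *The generalized Schur decomposition.* Stegeman & De Lathauwer (2009) avoid diverging components by optimizing over $\mathcal S_p$ directly. Basins are subsets of $\mathcal S_p$, so each basin in Theorem 1 also contains a local minimizer of that problem.

The constant $c$ has not been optimized, and for the values of $p$ met in practice Theorem 1 guarantees only one trap. The arrays are extremely ill-conditioned, and the result gives no estimate of how often a random start is trapped. Proposition 1 shows that ALS diverges in a trap, but not that it reaches the minimal value there. We do not know how many traps are possible when the condition numbers of the true component matrices are bounded.
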